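\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Exact Recurrence Conditions for the Consistency of Nonlinear Least Squares for Discretely Observed Reflected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much recurrence makes the nonlinear least squares estimator of a drift parameter consistent in every identifiable model. The process has a constant noise level and is reflected in a product of closed intervals. Its state and regulators are sampled at high frequency over a growing horizon. The models are bounded and Lipschitz, with a compact parameter box. Let $G(t)$ be the expected time spent in a fixed ball up to time $t$. The estimator is strongly consistent in every model containing the true drift if and only if $\int^\infty \dd t/(tG(t))<\infty$. Otherwise it fails almost surely in a smooth one-parameter model. The same test governs the quasi-posterior, while consistency in probability in every model is equivalent to $G(t)/\log t\to\infty$. For a recurrent process on a half-line, we find the exact trade-off between recurrence and smoothness in the parameter. In particular, if $\tau$ is the length of a cycle, strong consistency holds in all Lipschitz models exactly when $\E\log^+\tau<\infty$, and in all uniformly analytic models exactly when $\E\log^+\log^+\tau<\infty$.
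\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\Prob)$. Let $D\subset\R^m$ be a product of closed intervals of positive, possibly infinite, length. We consider the reflected stochastic differential equation
\begin{equation}\label{eq1}
\left\{
\begin{aligned}
&\dd X_t=f(X_t,\theta_0)\dd t+\sigma\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x_0\in D,
\end{aligned}
\right.
\end{equation}
where $\sigma>0$ is a constant, $f$ is known and $\theta_0\in\Theta$ is unknown. The regulators $L^i$ and $R^i$ are continuous, nondecreasing and start from zero. They grow only when $X^i$ is at the lower and the upper end of its interval, respectively. The data are $(X_{t_k},L_{t_k},R_{t_k})$ at the times $t_k=kh$, $0\le k\le n$.

Such processes arise as heavy traffic limits of queues \cite{Harrison,WG}. Their estimation has mostly been studied under ergodicity; see \cite{Bo,Hu} for reflected Ornstein--Uhlenbeck processes. Han and Zhang \cite{HZ} treat a nonlinear drift between two barriers, where ergodicity is automatic. They then state that their estimator remains strongly consistent when one barrier is removed (Theorem 4 of \cite{HZ}). The proof is omitted and no recurrence hypothesis is listed. With one barrier, however, the process may be null recurrent, as a critically loaded queue is, or transient. This raises the question of which processes make the statement true.

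Consistency of least squares without ergodicity is an old problem. Wu \cite{Wu} showed for fixed designs that the information must diverge, and proved consistency under further conditions. For linear stochastic regression, Lai and Wei \cite{LW} found a sharp logarithmic eigenvalue condition. Sufficient conditions for nonlinear stochastic regression are due to Lai \cite{Lai} and Skouras \cite{Skouras}. For scalar diffusions, Mishura \cite{Mishura} proved that maximum likelihood is always strongly consistent when a single parameter enters the drift linearly. Nonlinear autoregressions that are linear in the parameter are studied in \cite{LL}, and particular null recurrent diffusions in \cite{HK}. Closest to our question, Li, Tj{\o}stheim and Gao \cite{LTG} allow Harris recurrent regressors, with regression functions that are integrable or asymptotically homogeneous. We know of no earlier condition on the process that is both necessary and sufficient for general nonlinear models.

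Write $\delta Z_{t_k}=Z_{t_{k+1}}-Z_{t_k}$. As in \cite{HZ}, the contrast is
\begin{equation*}
\Psi_n(\theta)=\frac1{nh^2}\sum_{k=0}^{n-1}\big|\delta X_{t_k}-f(X_{t_k},\theta)h-\delta L_{t_k}+\delta R_{t_k}\big|^2,
\end{equation*}
and the nonlinear least squares estimator (NLSE) $\hat\theta_n$ is any measurable minimizer of $\Psi_n$ over $\Theta$.

We fix the law of $X$ and ask whether $\hat\theta_n$ is consistent in every identifiable model that contains it. Under the assumptions of Section \ref{sec2}, the answer is an integral test, valid in every dimension. Ergodicity is much stronger than this test, and recurrence is not enough for it. On a half-line, smoothness in the parameter relaxes the test by an amount that we compute exactly.

The sufficiency parts of Theorems \ref{thm1} and \ref{thm2} rest on a logarithmic martingale bound of a familiar kind \cite{LW,Skouras}. The main contributions are their converses and both directions of Theorem \ref{thm3}. Defeating a likelihood with many narrow alternatives is a classical device \cite{Ferguson}. Here the alternatives have to fit into one smooth, or even analytic, family.

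Section \ref{sec2} contains the assumptions and the theorems, and Section \ref{sec3} applies them to one-factor and two-factor examples. The proofs are in Section \ref{sec4}, and Section \ref{sec5} lists what remains open.

\section{Main Results}\label{sec2}
\subsection{Notation and Assumptions}
Fix $D$, $\sigma$, $x_0$ and a bounded Lipschitz function $f_0:D\to\R^m$, the true drift. Then Eq. (\ref{eq1}) with drift $f_0$ has a unique strong solution \cite{Tanaka}. We use the following conditions.
\begin{enumerate}[i.]
\item\label{asp1} $\Theta\subset\R^d$ is a compact box with nonempty interior, $f$ is bounded and Lipschitz on $D\times\Theta$, and $f(\cdot,\theta_0)=f_0$.
\item\label{asp2} $f(\cdot,\theta)\not\equiv f_0$ whenever $\theta\ne\theta_0$.
\item\label{asp3} The step $h=h_n$ is such that $T_n=nh$ increases to infinity with bounded increments, and $nh^{1+2\alpha}\to0$ for some $\alpha\in(0,\frac12)$.
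\end{enumerate}
For instance, $h=n^{-\gamma}$ with $\frac12<\gamma<1$ satisfies condition \ref{asp3}.

A \emph{model} is a triple $(\Theta,\theta_0,f)$, with any $d\ge1$, that satisfies conditions \ref{asp1} and \ref{asp2}. For $1\le r\le\infty$, a \emph{$C^r$ curve} is a model with $\Theta=[-1,1]$ and $\theta_0=0$ such that $\theta\mapsto f(\cdot,\theta)$ is injective and every partial derivative of $f-f_0$ of order at most $r$ is continuous and bounded.

Recurrence is measured by
\begin{equation*}
K=\{x\in D:|x-x_0|\le1\},\qquad O_t=\int_0^t1_K(X_s)\dd s,\qquad G(t)=\E O_t .
\end{equation*}
The quasi-posterior $\Pi_n$ is the probability measure on $\Theta$ with density proportional to $\exp(-T_n\Psi_n(\theta)/2\sigma^2)$.

\subsection{Asymptotic Behavior of NLSE}
Our first theorem characterizes strong consistency.

\begin{thm}\label{thm1}
Under condition \ref{asp3}, the following are equivalent.
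\begin{enumerate}[(a)]
\item $\displaystyle\int_1^\infty\frac{\dd t}{t\,G(t)}<\infty$.
\item In every model, $\hat\theta_n\to\theta_0$ almost surely.
\item In every model, $\Pi_n$ converges weakly to the point mass at $\theta_0$ almost surely.
\end{enumerate}
If (a) fails, there is a $C^\infty$ curve in which $\limsup_n|\hat\theta_n|\ge\frac12$ almost surely, and a $C^\infty$ curve in which $\liminf_n\Pi_n([-\frac14,\frac14])=0$ almost surely.
\end{thm}

An ergodic process has $G(t)\asymp t$. Condition (a) already holds when $G(t)\ge(\log t)^{1+\varepsilon}$ for large $t$. The proof shows that (a) is equivalent to a finite logarithmic moment of a regeneration time. Consistency in probability has a slightly lower threshold.

\begin{thm}\label{thm2}
Under condition \ref{asp3}, $\hat\theta_n\to\theta_0$ in probability in every model if and only if $G(t)/\log t\to\infty$. If this fails, then for every $r<\infty$ and $\varepsilon>0$ there is a $C^r$ curve in which
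\begin{equation*}
\limsup_{n\to\infty}\Prob\big(|\hat\theta_n|\ge\tfrac12\big)\ge1-\varepsilon .
\end{equation*}
\end{thm}

\subsection{Smoother models with one barrier}
Theorem \ref{thm1} does not distinguish Lipschitz models from $C^\infty$ models. Beyond $C^\infty$ the threshold moves. In this subsection $D=[0,\infty)$, and the scale and speed functions are
\begin{equation*}
S(x)=\int_0^x\exp\Big(-\frac2{\sigma^2}\int_0^zf_0\Big)\dd z,\qquad M(x)=\int_0^x\frac{\dd z}{\sigma^2S'(z)} .
\end{equation*}
The process is recurrent when $S(\infty)=\infty$. In that case a \emph{cycle} is a passage of $S(X)$ from $0$ to $1$ and back to $0$, and $\tau$ denotes its duration.

Let $\nu:[0,\infty)\to[1,\infty)$ be nondecreasing, put $\Gamma=\log\nu$, and assume that for some constant $C$ and all large $u$,
\begin{equation}\label{eq2}
\log u\le\nu(u)\le u,\qquad \Gamma(u^2)\le C\,\Gamma(u).
\end{equation}
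A model has \emph{degree $\nu$} if there is a constant $C$ with the following property. For each $u\ge1$, some Borel function $P(x,\theta)$, polynomial in $\theta$ of degree at most $C\nu(u)$, satisfies $\sup|f-P|\le C/u$.

By Jackson's theorem every model has degree $\nu(u)=1\vee u$. Call a model \emph{uniformly analytic} if $f(x,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\Theta$, with a bound independent of $x$. Such a model has degree $\nu(u)=\log(e+u)$, and for $d=1$ the converse holds. These are Bernstein's theorems; see \cite{DL}.

\begin{thm}\label{thm3}
Let $D=[0,\infty)$ and $S(\infty)=\infty$. Under condition \ref{asp3} and Eq. (\ref{eq2}), the following are equivalent.
\begin{enumerate}[(a)]
\item $\displaystyle\int_1^\infty\frac{\Gamma(M(x))}{S(x)^2}\dd S(x)<\infty$.
\item $\E\,\Gamma(\tau)<\infty$.
\item In every model of degree $\nu$, $\hat\theta_n\to\theta_0$ almost surely.
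\end{enumerate}
If (a) fails, there is a $C^1$ curve of degree $\nu$ in which $\limsup_n|\hat\theta_n|\ge\frac14$ almost surely.
\end{thm}

Thus the ergodicity condition $\E\tau<\infty$ is replaced by $\E\log^+\tau<\infty$ for Lipschitz or $C^\infty$ models, and by $\E\log^+\log^+\tau<\infty$ for uniformly analytic models. Neither condition can be weakened.

\section{Examples}\label{sec3}
\subsection{One barrier}
Let $D=[0,\infty)$. Suppose first that $\limsup_{x\to\infty}2xf_0(x)/\sigma^2<1$. Then $S$ grows at least like a positive power of $x$, and $M$ grows at most like a power. By Theorem \ref{thm3} the NLSE is strongly consistent in every model. This includes the critically loaded queue, $f_0=0$.

At the borderline, let $f_0$ be smooth with
\begin{equation*}
f_0(x)=\frac{\sigma^2}{2x}\Big(1-\frac{\beta}{\log x}\Big)\quad\text{for large }x.
\end{equation*}
Then $S'(x)\asymp(\log x)^\beta/x$ and $\log M(x)\asymp\log x$. The process is recurrent exactly when $\beta\ge-1$. Theorems \ref{thm1} and \ref{thm3} give the following answers to the question of strong consistency.
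\begin{center}
\begin{tabular}{lccc}
\hline
 & $\beta>0$ & $-1<\beta\le0$ & $\beta=-1$\\
\hline
in all models & yes & no & no\\
in all $C^\infty$ curves & yes & no & no\\
in all uniformly analytic models & yes & yes & no\\
\hline
\end{tabular}
\end{center}
The $C^\infty$ curve obtained for $\beta=0$ meets the smoothness and identifiability conditions of \cite{HZ}. Their Theorem 4 therefore needs an additional hypothesis, even for recurrent processes.

\subsection{Two-factor model}
Let $f_0=0$. If one factor has two barriers and the other has one, as in the two-factor model of \cite{HZ}, then $G(t)\asymp\sqrt t$ and the NLSE is strongly consistent in every model.

If each factor has one barrier, then $X$ is a reflected Brownian motion in a quadrant. It is recurrent, but $G(t)\asymp\log t$. The tests of Theorems \ref{thm1} and \ref{thm2} both fail. Two independent critically loaded queues are thus enough to make the NLSE inconsistent in some smooth model.

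\section{Proofs of the Main Results}\label{sec4}
Positive constants $c$ and $C$ may depend on the process and on the model, and may change between lines. For bounded Borel $g:D\to\R^m$, put
\begin{equation*}
N_t(g)=\int_0^tg(X_s)\cdot\dd W_s,\quad I_t(g)=\int_0^t|g(X_s)|^2\dd s,\quad \xi(g)=\sup_t\big(|N_t(g)|-I_t(g)\big).
\end{equation*}
A scalar function is identified with its multiple of the first coordinate vector. We use the results of \cite{RY} on martingales and local times. In particular, a continuous local martingale $Z$ with $Z_0=0$ satisfies
\begin{equation}\label{eq3}
\Prob\big(\sup_t(Z_t-\lambda\langle Z\rangle_t)>x\big)\le e^{-2\lambda x},\qquad\lambda,x>0 .
\end{equation}
Hence $\E\xi(g)\le1$. For a given model, let
\begin{equation*}
g_\theta=\frac{f(\cdot,\theta)-f_0}\sigma,\qquad \Lambda_n(\theta)=\frac{T_n}{2\sigma^2}\big(\Psi_n(\theta_0)-\Psi_n(\theta)\big).
\end{equation*}
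Then $\hat\theta_n$ maximizes $\Lambda_n$, and $\Lambda_n(\hat\theta_n)\ge0$. Stochastic integrals indexed by $\theta$ are taken in their jointly continuous versions.

\begin{lem}\label{lem1}
Let $A\ge2$ and $T\le A$. Let $U_t(\theta)$ be predictable, with $|U_t(\theta)|\le A$ and $|U_t(\theta)-U_t(\theta')|\le A|\theta-\theta'|$. There is $C=C(\Theta)$ such that, with probability at least $1-CA^{-2}$,
\begin{equation*}
\Big|\int_0^tU_s(\theta)\cdot\dd W_s\Big|\le\frac14\int_0^t|U_s(\theta)|^2\dd s+C\log A\quad\text{for all }t\le T,\ \theta\in\Theta .
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem1}}. Call the stochastic integral $Z_t(\theta)$ and let $q=2d+2$. The Burkholder--Davis--Gundy inequality gives
\begin{equation*}
\E\sup_{t\le T}|Z_t(\theta)-Z_t(\theta')|^q\le C\big(A^{3/2}|\theta-\theta'|\big)^q .
\end{equation*}
By Kolmogorov's criterion, outside an event of probability $CA^{-2}$, the map $\theta\mapsto Z_t(\theta)$ is $\frac12$-H\"older with constant $A^3$ for all $t\le T$. Take an $A^{-6}$-net of $\Theta$ with at most $CA^{6d}$ points. Apply Eq. (\ref{eq3}) to $\pm Z$ at each point, with $\lambda=\frac14$ and $x=2(6d+2)\log A$. Moving from the net to a general $\theta$ changes $Z_t$ and $\langle Z\rangle_t$ by at most $1$.
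\hfill$\square$

Taking $T=2^j$ and using the Borel--Cantelli lemma, we obtain that almost surely, for all large $t$,
\begin{equation}\label{eq4}
|N_t(g_\theta)|\le\tfrac14I_t(g_\theta)+C\log t\quad\text{for all }\theta\in\Theta .
\end{equation}

\begin{lem}\label{lem2}
Under conditions \ref{asp1} and \ref{asp3}, almost surely, for all large $n$ and all $\theta$,
\begin{equation*}
N_{T_n}(g_\theta)-I_{T_n}(g_\theta)-1\le\Lambda_n(\theta)\le N_{T_n}(g_\theta)-\tfrac38I_{T_n}(g_\theta)+1 .
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem2}}. Let $\bar X_t=X_{t_k}$ on $[t_k,t_{k+1})$. With all integrals over $[0,T_n]$,
\begin{equation*}
\Lambda_n(\theta)=\int g_\theta(\bar X)\cdot\dd W-\frac12\int|g_\theta(\bar X)|^2\dd t+\frac1\sigma\int g_\theta(\bar X)\cdot\big(f_0(X)-f_0(\bar X)\big)\dd t .
\end{equation*}
Put $\Delta_n=\int|X-\bar X|^2\dd t$ and $\gamma=(1-2\alpha)/(1+2\alpha)$. Reflection in an interval does not increase the oscillation of a path. Hence, for every $q\ge1$,
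\begin{equation*}
\E\Delta_n^q\le C_q(nh^2)^q\le C_qn^{-\gamma q}.
\end{equation*}
It follows that $\Delta_n\le n^{-\gamma/2}$ for large $n$, almost surely. Lemma \ref{lem1}, with $U=n^{\gamma/8}(g_\theta(X)-g_\theta(\bar X))$ and $A=Cn$, now shows that the first integral is $N_{T_n}(g_\theta)+o(1)$, uniformly in $\theta$. By the Cauchy--Schwarz inequality, the other two terms differ in total from $-\frac12I_{T_n}(g_\theta)$ by at most
\begin{equation*}
C\Big(\Delta_n+\sqrt{\Delta_nI_{T_n}(g_\theta)}\Big)\le\tfrac18I_{T_n}(g_\theta)+o(1).
\end{equation*}
Both bounds follow.
\hfill$\square$

\begin{lem}\label{lem3}
\begin{enumerate}[(a)]
\item For every model and $\varepsilon>0$ there is $c>0$ such that, almost surely on $\{O_\infty=\infty\}$, we have $I_t(g_\theta)\ge cO_t$ for all large $t$ and all $\theta$ with $|\theta-\theta_0|\ge\varepsilon$.
\item If $\int_1^\infty\dd t/(tG(t))<\infty$, then $O_t/\log t\to\infty$ almost surely. Otherwise $\liminf_tO_t/\log t=0$ almost surely.
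\item If $G(t)/\log t\to\infty$, then $O_t/\log t\to\infty$ in probability.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem3}}. Extend $f_0$ to $\R^m$ by successive reflections in the faces of $D$. Then $X$ has the law of a folded diffusion with bounded measurable drift. By Aronson's Gaussian lower bound \cite{Aronson}, $X$ has a transition density $p_s(x,y)$ that is bounded below by a positive constant for $\frac12\le s\le2$ and $x,y$ in any bounded subset of $D$.

For a bounded Borel set $B\subset D$ with nonempty interior, the Markov property gives
\begin{equation}\label{eq5}
c\,1_K(X_k)\le\E\Big[\int_k^{k+1}1_B(X_s)\dd s\,\Big|\,\mathcal F_k\Big]\le C\,\Prob(X_{k+2}\in K\mid\mathcal F_k).
\end{equation}
We use the conditional Borel--Cantelli lemma \cite{DF}. It says that the partial sums of a bounded nonnegative adapted sequence, and those of its one-step conditional means, almost surely either both converge or are asymptotically equal. Apply it to the middle term of Eq. (\ref{eq5}) and twice to the right term. Then $\int_0^n1_B(X_s)\dd s$ and the number of $k\le n$ with $X_k\in K$ are \emph{comparable}: almost surely, both are bounded or their ratio eventually lies between two positive constants. In particular, $\int_0^n1_B(X_s)\dd s$ is comparable with $O_n$.

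Each $\theta\ne\theta_0$ has a neighborhood on which $|g_{\theta'}|^2\ge c1_B$ for some ball $B$. A finite cover of $\{|\theta-\theta_0|\ge\varepsilon\}$ proves (a).

Since $p_1\ge c$ on $K\times K$, we may split the chain $(X_k)$ as in \cite{Nummelin}. After each visit to $K$, with a fixed positive probability, the chain restarts from the uniform law on $K$. The restart times $\rho_1<\rho_2<\cdots$ form a delayed renewal process, with increments $\tau_i\in\{1,2,\dots,\infty\}$. The number $\mathcal N_n$ of restarts up to time $n$ is comparable with $O_n$. Taking expectations in Eq. (\ref{eq5}) gives $\E\mathcal N_n\asymp G(n)$.

We have $\Prob(\rho_1=1)>0$, and the renewal function lies between $t/\E(\tau_1\wedge t)$ and twice that quantity \cite{Erickson}. Therefore
\begin{equation}\label{eq6}
G(t)\asymp\frac t{\E(\tau_1\wedge t)},\qquad\int_1^\infty\frac{\dd t}{tG(t)}\asymp\int_1^\infty\frac{\E(\tau_1\wedge t)}{t^2}\dd t=1+\E\log\tau_1 .
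\end{equation}
If $\Prob(\tau_1=\infty)>0$, then $G$ is bounded, $O_\infty<\infty$, and (b) and (c) are trivial. So assume that $\tau_1<\infty$ almost surely. The probability $v(x)$ that the chain started at $x$ visits $K$ infinitely often is then $1$ for almost every $x\in K$. Since $v(x)=\int p_1(x,y)v(y)\dd y$ and $p_1>0$, we have $v\equiv1$. Hence $\rho_1<\infty$ almost surely.

If $\E\log\tau_1<\infty$, then $\max_{l\le i}\log\tau_l=o(i)$, so $\log\rho_i=o(i)$ and $\mathcal N_n/\log n\to\infty$. Otherwise $\limsup_i(\log\tau_i)/i=\infty$, and $\liminf_n\mathcal N_n/\log n=0$. This proves (b). Finally, Markov's inequality and Eq. (\ref{eq6}) give
\begin{equation*}
\Prob(\mathcal N_n<i)\le\Prob(\rho_1>n/2)+\frac{2i\,\E(\tau_1\wedge n)}n\le\Prob(\rho_1>n/2)+\frac{Ci}{G(n)},
\end{equation*}
which proves (c).
\hfill$\square$

The next lemma measures how well one of many unrelated alternatives can fit the noise.

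\begin{lem}\label{lem4}
For $0<c_1<c_2$ there is $c_3>0$ with the following property. Let $V>0$ and $J\ge2$, and let $\psi_1,\dots,\psi_J$ be bounded Borel functions with $\psi_i\psi_j=0$ for $i\ne j$. With probability at least $1-\exp(-c_3\sqrt J)$, there is an index $j$ such that
\begin{equation*}
N_t(\psi_j)\ge c_3\sqrt{V\log J}\quad\text{whenever}\quad c_1V\le I_t(\psi_j)\le c_2V .
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem4}}. The martingales $N(\psi_j)$ are orthogonal. By Knight's theorem, $N_t(\psi_j)=B_j(I_t(\psi_j))$ for independent Brownian motions $B_j$, possibly on an enlarged space. By scaling, $B_j$ stays above $z\sqrt V$ on $[c_1V,c_2V]$ with probability at least $ce^{-Cz^2}$, for every $z\ge0$. For $z=c_3\sqrt{\log J}$ and small $c_3$, this is at least $cJ^{-1/2}$. Independence completes the proof.
\hfill$\square$

\begin{lem}\label{lem5}
Assume condition \ref{asp3} and let $0<\kappa\le1$. Either let $r<\infty$ and $\eta_k=1/(2r+2)$, or let $r=\infty$ and $k^{-1/2}\le\eta_k\le1$ with $\eta_k\to0$. There are a $C^r$ curve, a finite random variable $\zeta$ and a constant $c>0$ independent of $\kappa$ such that almost surely, for all large $n$,
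\begin{equation*}
2^k\le T_n\le2^{k+1}\ \text{ and }\ c\,\eta_kk>4\kappa^2O_{T_n}+\zeta\quad\text{imply}\quad|\hat\theta_n|\ge\tfrac12 .
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem5}}. Fix smooth nonzero functions $\phi$ and $\psi$ with values in $[0,1]$, compactly supported in the interior of $K$ and in $(0,1)$, respectively. Put $\bar\psi=\frac12\int\psi^2$ and $J_k=\lceil2^{\eta_kk}\rceil\le2^k$. For $0\le j<J_k$, let $\psi_{k,j}$ be the $\omega$-periodic function of the first coordinate $x^1$ that equals $\psi(2J_kx^1/\omega-j)$ on $[0,\omega)$. For fixed $k$, these functions have disjoint supports, which lie in the first half of each period. The mean of $\psi_{k,j}^2$ is $\bar\psi/J_k$.

We claim that if $\omega$ is small, then almost surely, for all large $k$,
\begin{equation}\label{eq7}
\Big|\frac{J_k}{\bar\psi}I_t(\psi_{k,j})-t\Big|\le\frac t2\quad\text{for all }j\text{ and all }t\in[2^k,2^{k+1}].
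\end{equation}
Let $u$ be the periodic solution with mean zero of $\frac{\sigma^2}2u''=J_k\psi_{k,j}^2/\bar\psi-1$. For $\omega\le1$ we have $|u|+|u'|\le C\omega$, uniformly in $k$ and $j$. By It\^o's formula, the left side of Eq. (\ref{eq7}) is at most
\begin{equation*}
C\omega(1+t+L^1_t+R^1_t)+\sigma|N_t(u')| .
\end{equation*}
It\^o's formula for a bounded smooth function of $x^1$ with bounded derivatives, whose slope is $1$ at a lower barrier and $-1$ at an upper barrier, gives $L^1_t+R^1_t\le Ct$ for large $t$. By Eq. (\ref{eq3}), we have $|N_t(u')|\le\omega2^k$ for all $j$ and all $t\le2^{k+1}$, outside an event of probability $2^{k+1}\exp(-c2^k)$. The claim follows.

Choose disjoint intervals of length $1/(4k^2J_k)$ in $[\frac12,1]$, one for each pair $(k,j)$. Let $\chi_{k,j}$ be rescaled copies of one smooth bump, supported in these intervals and equal to $1$ at their midpoints $\theta_{k,j}$. For a constant $\delta>0$, put $V_k=\delta\log J_k$ and $\epsilon_k^2=V_kJ_k/(\bar\psi2^k)$. Define $f=f_0+\sigma g_\theta$ by
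\begin{equation*}
g_\theta(x)=\kappa\theta\phi(x)+\sum_{k,j}\epsilon_k\chi_{k,j}(\theta)\psi_{k,j}(x).
\end{equation*}
The terms of the sum have disjoint supports in $\theta$. Their derivatives of order $s$ are at most $C_s\epsilon_k(k^2J_k)^s$, which tends to zero for every finite $s\le r$. For small $\omega$ there is a point where $\phi>0$ and all $\psi_{k,j}$ vanish, so the family is injective. It is therefore a $C^r$ curve.

For $t\in[2^k,2^{k+1}]$, Eq. (\ref{eq7}) gives $V_k/2\le I_t(\epsilon_k\psi_{k,j})\le3V_k$. Apply Lemma \ref{lem4} with $c_1=\frac12$ and $c_2=3$, and choose $\delta$ so that $c_3\sqrt\delta\ge7\delta$. The exceptional probabilities are summable. Hence, for all large $k$, some $j$ has $N_t(\epsilon_k\psi_{k,j})\ge7V_k$ throughout $[2^k,2^{k+1}]$. If $T_n$ lies in this interval, Lemma \ref{lem2} gives
\begin{equation*}
\Lambda_n(\theta_{k,j})\ge V_k-3\kappa^2O_{T_n}-\xi(\kappa\phi)-1 .
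\end{equation*}
For $|\theta|<\frac12$ we have $g_\theta=\kappa\theta\phi$, so $\Lambda_n(\theta)\le\kappa^2O_{T_n}+\xi(\kappa\phi)+1$. The lemma follows with $c=\delta\log2$ and $\zeta=2\xi(\kappa\phi)+2$.
\hfill$\square$

We can now prove the first two theorems.

\noindent\textbf{Proof of Theorem \ref{thm1}}. Assume (a). By Eq. (\ref{eq4}) and Lemmas \ref{lem2} and \ref{lem3}, almost surely, for all large $n$,
\begin{equation}\label{eq8}
\sup_{|\theta-\theta_0|\ge\varepsilon}\Lambda_n(\theta)\le-cO_{T_n}+C\log T_n ,
\end{equation}
and $O_{T_n}/\log T_n\to\infty$. Since $\Lambda_n(\hat\theta_n)\ge0$, this proves (b). For $|\theta-\theta_0|\le T_n^{-1/2}$ we have $I_{T_n}(g_\theta)\le C$, so $\Lambda_n(\theta)\ge-C\log T_n$. Thus $\int_\Theta e^{\Lambda_n}\ge T_n^{-C}$, and Eq. (\ref{eq8}) also gives (c).

Now let (a) fail. By Lemma \ref{lem3} and monotonicity, $\liminf_kO_{2^{k+1}}/k=0$ almost surely. Choose $k_1<k_2<\cdots$ such that
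\begin{equation*}
\Prob\big(O_{2^{k+1}}\le k/i^2\text{ for some }k\in[k_i,k_{i+1})\big)\ge1-2^{-i}.
\end{equation*}
Put $\eta_k=\max(1/i,k^{-1/2})$ for $k_i\le k<k_{i+1}$. Then $\liminf_kO_{2^{k+1}}/(\eta_kk)=0$ almost surely. Every large dyadic interval contains some $T_n$. Lemma \ref{lem5}, with $r=\infty$ and $\kappa=1$, therefore gives $|\hat\theta_n|\ge\frac12$ infinitely often.

For the quasi-posterior, take $g_\theta=\theta\phi+\chi(\theta)$, with $\phi$ as in Lemma \ref{lem5}. Here $\chi$ is smooth, equals $\theta$ for $|\theta|\le\frac14$, and vanishes for $|\theta|\ge\frac12$. This is a $C^\infty$ curve because $\phi$ is not constant. Let $N=N_{T_n}(1+\phi)$ and $I=I_{T_n}(1+\phi)\asymp T_n$. By Lemma \ref{lem2} and the law of the iterated logarithm,
\begin{equation*}
\int_{|\theta|\le1/4}e^{\Lambda_n}\dd\theta\le CI^{-1/2}\exp\Big(\frac{2N^2}{3I}\Big)=T_n^{-1/2+o(1)} .
\end{equation*}
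For $|\theta|\ge\frac12$ we have $\Lambda_n(\theta)\ge-2O_{T_n}-\xi(\phi)-1$. Since $\liminf_nO_{T_n}/\log T_n=0$, we conclude that $\liminf_n\Pi_n([-\frac14,\frac14])=0$.
\hfill$\square$

\noindent\textbf{Proof of Theorem \ref{thm2}}. If $G(t)/\log t\to\infty$, then $O_\infty=\infty$ almost surely, so Eq. (\ref{eq8}) holds. Lemma \ref{lem3}(c) gives consistency in probability. Otherwise $G(2^{k+1})\le Ck$ along a sequence of $k$. Use Lemma \ref{lem5} with finite $r$, and choose $T_n\in[2^k,2^{k+1}]$ along this sequence. By Markov's inequality,
\begin{equation*}
\Prob\big(4\kappa^2O_{T_n}+\zeta\ge c\,\eta_kk\big)\le C\kappa^2+o(1),
\end{equation*}
where $C$ does not depend on $\kappa$. Choose $\kappa$ with $C\kappa^2\le\varepsilon$.
\hfill$\square$

From now on $D=[0,\infty)$ and $S(\infty)=\infty$. The process $Y=S(X)$ is a time-changed reflected Brownian motion. Let $H(y)$ be its hitting time of $y$, and let $\ell_t$ be its occupation density with respect to $\dd\langle Y\rangle$. Then
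\begin{equation}\label{eq9}
\int_0^t\varphi(X_s)\dd s=\int\varphi(x)\,\ell_t(S(x))\,\dd M(x).
\end{equation}
If $X_0=0$, the Ray--Knight theorem shows that $\ell_{H(y)}(z)$ is exponential with mean $2(y-z)$ for $0\le z<y$. We also note two consequences of Eq. (\ref{eq2}):
\begin{equation}\label{eq10}
\Gamma(u)\le C+\log^+u,\qquad\Gamma(uv)\le C\big(1+\Gamma(u)+\Gamma(v)\big).
\end{equation}

The next lemma replaces $\log t$ in Eq. (\ref{eq4}) by $\Gamma(t)$. The idea is that, on the polynomials that approximate the model, the random occupation measure is always close to one of a few deterministic measures.

\begin{lem}\label{lem6}
In a model of degree $\nu$, almost surely, for all large $t$,
\begin{equation*}
N_t(g_\theta)\le\tfrac14I_t(g_\theta)+C\,\Gamma(t)\quad\text{for all }\theta\in\Theta .
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem6}}. The path before the first visit to $0$ contributes a finite amount, uniformly in $\theta$. We may therefore assume that $X_0=0$. Let $T=2^j$ be large.

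\emph{Step 1: polynomial approximation.} Choose $P_\theta(x)$, polynomial in $\theta$ of degree at most $q=\lceil C\nu(T)\rceil$, with $|g_\theta-P_\theta|\le C/T$. By Eq. (\ref{eq2}) we may assume that $j\le q\le CT$. Markov's inequality for polynomials shows that $P_\theta$ is $Cq^2$-Lipschitz in $\theta$. Lemma \ref{lem1}, with $U=\sqrt T(g_\theta-P_\theta)(X)$ and $A=CT^3$, shows that almost surely, for large $j$,
\begin{equation}\label{eq11}
\sup_{t\le T}\sup_\theta|N_t(g_\theta-P_\theta)|\le1 .
\end{equation}

Write $P_\theta(x)=v(\theta)\cdot\Phi(x)$, where $v(\theta)\in\R^p$ lists the monomials of degree at most $q$. Then $p\le q^C$ and $|v(\theta)|\le C^q$. Also $|\Phi(x)|\le C^q$, because $P$ is bounded on a box. Let $\iota=1/\sup_\theta|v(\theta)|^2$, and define
\begin{gather*}
Z_t=\int_0^t\Phi(X_s)\dd W_s,\qquad Q_t=\iota\,\mathrm{Id}+\int_0^t\Phi\Phi^\top(X_s)\dd s,\\
a(y)=\iota\,\mathrm{Id}+\int(y-S)_+\Phi\Phi^\top\dd M .
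\end{gather*}

\emph{Step 2: comparison with deterministic matrices.} For $w\ge2$, we claim that
\begin{equation}\label{eq12}
\Prob\big(Q_{H(y)}\succeq a(y)/w\big)\ge1-2p/w .
\end{equation}
Let $a^*$ be the part of the integral defining $a(y)$ that comes from the set where $\ell_{H(y)}(S)<2(y-S)/w$. Each point lies in this set with probability at most $1/w$. Hence $\E\,\mathrm{tr}(a(y)^{-1}a^*)\le p/w$, and $a^*\preceq a(y)/2$ with probability at least $1-2p/w$. On that event, Eq. (\ref{eq9}) gives $Q_{H(y)}\succeq\frac2w(a(y)-a^*)\succeq a(y)/w$, as claimed.

Define $y^*$ by $\int(y^*-S)_+\dd M=T^2$. The same argument with $\Phi=1$, $\iota=0$ and $w=T$ shows that $\Prob(H(y^*)<T)\le2/T$.

The function $\log\det a(y)$ is continuous and nondecreasing, and it grows by at most $Cp(q+j)$ on $[0,y^*]$. Choose $0=y_0<\dots<y_l=y^*$, with $l\le q^C$, so that it grows by at most $1$ at each step. Writing $a_i=a(y_i)$, we then have $a_{i+1}\preceq e\,a_i$. Since $\E Q_{H(y_{i+1})}\preceq2e\,a_i$, Doob's inequality gives
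\begin{equation*}
\E\,\mathrm{tr}\big(a_i^{-1}Q_{H(y_{i+1})}\big)+\E\sup_{t\le H(y_{i+1})}Z_t^\top a_i^{-1}Z_t\le Cp .
\end{equation*}
Take $w=q^{C_0}$, with $C_0$ so large that $lp/w\le q^{-2}$. Outside an event of probability $Cj^{-2}$, we have $H(y^*)\ge T$ and, for all $i<l$ and $t\in[H(y_i),H(y_{i+1})]$,
\begin{equation}\label{eq13}
a_i/w\preceq Q_t\preceq w\,a_i,\qquad Z_t^\top a_i^{-1}Z_t\le w .
\end{equation}

\emph{Step 3: small nets.} Fix $i$ and let $\|v\|^2=v^\top a_iv$. If $\|v\|>8w^{3/2}$, then Eq. (\ref{eq13}) gives
\begin{equation*}
v\cdot Z_t\le\|v\|\sqrt w\le\tfrac18v^\top Q_tv .
\end{equation*}
The remaining vectors $v(\theta)$ have a deterministic $w^{-2}$-net, for the norm $\|\cdot\|$, with at most $w^C$ points. To see this, cut the cube $[-8w^{3/2},8w^{3/2}]^p$ by coordinate hyperplanes at spacing $w^{-3}$. There are at most $w^6$ of them, and each cell has diameter at most $w^{-2}$. The cell that contains $a_i^{1/2}v(\theta)$ is determined by the signs of at most $w^6$ polynomials in $\theta$ of degree at most $q$. By Warren's theorem \cite{Warren}, $s\ge d$ polynomials of degree at most $q$ in $d$ variables realize at most $(Cqs)^d$ sign patterns. So at most $w^C$ cells are met.

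By Eq. (\ref{eq3}), outside an event of probability $j^{-2}$, every point $v'$ of each of the $l$ nets satisfies
\begin{equation*}
v'\cdot Z_t\le\tfrac1{16}v'^\top Q_tv'+C\log w\quad\text{for all }t .
\end{equation*}
If $\|v-v'\|\le w^{-2}$, then Eq. (\ref{eq13}) gives $|(v-v')\cdot Z_t|\le1$ and $v'^\top Q_tv'\le2v^\top Q_tv+2$. Thus, for all $t\le T$ and all $\theta$,
\begin{equation*}
N_t(P_\theta)\le\tfrac18\big(1+I_t(P_\theta)\big)+C\log w\le\tfrac14I_t(g_\theta)+C\,\Gamma(T).
\end{equation*}
The exceptional probabilities are summable in $j$. Combine this with Eq. (\ref{eq11}), and use $\Gamma(T)\le C\Gamma(t)$ for $T/2\le t\le T$.
\hfill$\square$

\noindent\textbf{Proof of Theorem \ref{thm3}}. Put $x_k=S^{-1}(2^k)$ and $M_k=M(x_k)$ for $k\ge1$. By monotonicity, (a) is equivalent to $\sum_k2^{-k}\Gamma(M_k)<\infty$.

Assume (a). In a cycle, $Y$ reaches $2^k$ with probability $2^{-k}$. The passage from $0$ to $1$ has finite mean. From $1$, the mean exit time of $(0,2^k)$ is at most $2M_k$, since the Green function is at most $2$. Hence $\Prob(\tau>2^kM_k)\le C2^{-k}$. By Eq. (\ref{eq10}),
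\begin{equation*}
\E\,\Gamma(\tau)\le C+C\sum_k2^{-k}\big(k+\Gamma(M_{k+1})\big)<\infty,
\end{equation*}
which is (b).

Assume (b), and let $\tau^{(1)},\tau^{(2)},\dots$ be the successive cycle lengths. Then $\max_{l\le i}\Gamma(\tau^{(l)})=o(i)$ almost surely, and Eq. (\ref{eq10}) gives $\Gamma(\tau^{(1)}+\dots+\tau^{(i)})=o(i)$. The time spent in $K$ during a cycle has positive mean. By the law of large numbers, $O_t/\Gamma(t)\to\infty$. Lemmas \ref{lem2}, \ref{lem3}(a) and \ref{lem6} give
\begin{equation*}
\sup_{|\theta-\theta_0|\ge\varepsilon}\Lambda_n(\theta)\le-cO_{T_n}+C\,\Gamma(T_n)\to-\infty,
\end{equation*}
which proves (c).

It remains to construct a counterexample when (a) fails. We place alternatives in distant regions, and show that these regions are infinitely often reached after unusually few cycles.

\emph{Step 1: scales.} Let $\mu_k=M_{k+1}-M_k$. By Eq. (\ref{eq10}),
\begin{equation*}
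\Gamma(M_k)\le C\Big(1+\log k+\sum_{l<k}\Gamma(\mu_l)\Big).
\end{equation*}
Hence the numbers $u_k=\min(1,2^{-k}\Gamma(\mu_k))$ have a divergent sum. We can therefore choose a set $\mathcal K$ of large integers, all congruent modulo $3$, such that $\sum_{k\in\mathcal K}u_k=\infty$ and $2^ku_k\ge k^3$ on $\mathcal K$. In what follows, the indices $k$ and $l$ range over $\mathcal K$. Put
\begin{equation*}
\Sigma_k=1+\sum_{l\le k}u_l,\qquad V_k=\frac{2^ku_k}{\Sigma_k^2},\qquad b_k=\frac{2^ku_k}{\Sigma_k}.
\end{equation*}
The Abel--Dini theorem gives
\begin{equation}\label{eq14}
\sum_k2^{-k}V_k\le1,\qquad\sum_k2^{-k}b_k=\infty .
\end{equation}
Also $b_k\ge k^3/(k+1)$.

By Eq. (\ref{eq2}), both $\Gamma(\mu_k^{1/4})$ and $\log\mu_k$ are at least $c2^ku_k$. So we can choose odd integers $n_k$ with
\begin{equation}\label{eq15}
\log n_k\asymp2^ku_k,\qquad n_k\le\nu(\mu_k^{1/4}),\qquad n_k\le\mu_k^{1/20}.
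\end{equation}
Then $\sqrt{V_k\log n_k}\asymp b_k$ and $\sum_k1/n_k<\infty$.

\emph{Step 2: the model.} The functions $\log S'$ and $\log M'$ are Lipschitz. Hence $S'\le CS$ on $[1,\infty)$, which gives $x_{k+1}-x_k\ge c$. In turn, $M'\le C\mu_k$ on $[x_k,x_{k+1}]$.

Divide this interval into $n_k$ subintervals of $M$-measure $\mu_k/n_k$. In each one, take a smooth bump with values in $[0,1]$ that equals $1$ except within distance $c/n_k$ of the ends. For small $c$, the integral of its square against $\dd M$ is at least $\mu_k/(2n_k)$. Multiplying by constants, we obtain functions $\psi_{k,j}$ with disjoint supports and
\begin{equation}\label{eq16}
\int\psi_{k,j}^2\dd M=2^{-k}V_k,\qquad|\psi_{k,j}|+\frac{|\psi_{k,j}'|}{n_k}\le C\sqrt{n_k/\mu_k}.
\end{equation}

Let $\theta_{k,j}$ be the zeros of the Chebyshev polynomial $\mathsf T_{n_k}$. The Hermite--Fej\'er polynomials
\begin{equation*}
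h_{k,j}(\theta)=(1-\theta\theta_{k,j})\Big(\frac{\mathsf T_{n_k}(\theta)}{n_k(\theta-\theta_{k,j})}\Big)^2
\end{equation*}
have degree less than $2n_k$. They are nonnegative on $[-1,1]$, sum to $1$, and satisfy $h_{k,j}(\theta_{k,i})=1_{\{i=j\}}$. Retain only the indices $j$ with $\theta_{k,j}\ge\frac12$; there are at least $n_k/4$ of them. For these indices $h_{k,j}(0)=0$, because $n_k$ is odd, and
\begin{equation}\label{eq17}
h_{k,j}(\theta)\le32/n_k^2\quad\text{for }|\theta|\le\tfrac14 .
\end{equation}
Take a smooth nonzero $\phi$ supported in $\{S<1\}$, and define $f=f_0+\sigma g_\theta$ by
\begin{equation*}
g_\theta(x)=\theta\phi(x)+\sum_k\sum_jh_{k,j}(\theta)\psi_{k,j}(x).
\end{equation*}
The terms have disjoint supports in $x$, and $|h_{k,j}'|\le4n_k^2$ by Markov's inequality. By Eqs. (\ref{eq15}) and (\ref{eq16}), this is a $C^1$ curve. Given $u\ge1$, dropping the terms with $\mu_k^{1/4}>u$ changes $f$ by at most $C/u$ and leaves a polynomial of degree at most $2\nu(u)$. So the model has degree $\nu$.

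Define
\begin{equation*}
\mathcal E_t=I_t(\phi)+\sum_k2^{-k}V_k\sup_{2^k\le y\le2^{k+1}}\ell_t(y).
\end{equation*}
By Eqs. (\ref{eq9}) and (\ref{eq16}), we have $I_t(g_\theta)\le\mathcal E_t$ for all $\theta$. By Eq. (\ref{eq17}),
\begin{equation}\label{eq18}
\sup_{|\theta|\le1/4}N_t(g_\theta)\le33\,\mathcal E_t+\zeta,\qquad\zeta=\xi(\phi)+32\sum_kn_k^{-2}\sum_j\xi(\psi_{k,j}),
\end{equation}
and $\E\zeta<\infty$.

\emph{Step 3: early arrivals.} Fix a small $\delta>0$; the constants $c$ and $C$ below do not depend on it. Let
\begin{equation*}
\mathcal K'=\Big\{k\in\mathcal K:\sum_{l\le k}V_l\le\delta b_k\Big\}.
\end{equation*}
Since $\sum_k2^{-k}\sum_{l\le k}V_l<\infty$, Eq. (\ref{eq14}) gives $\sum_{k\in\mathcal K'}2^{-k}b_k=\infty$. We claim that almost surely,
\begin{equation}\label{eq19}
\mathcal E_{H(2^k)}\le C\delta b_k\quad\text{for infinitely many }k\in\mathcal K'.
\end{equation}

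Consider one cycle, and the supremum of its local time over $[2^l,2^{l+1}]$. The cycle reaches $2^l$ with probability $2^{-l}$. Given that it does, the supremum has mean at most $C2^l$, by scaling, the Ray--Knight theorem and Doob's inequality. By Eq. (\ref{eq14}), the value of $\mathcal E$ computed over one cycle has mean at most $C$. Now $\mathcal E$ is subadditive over time intervals. By the law of large numbers, its value at the start of the $i$th cycle is at most $Ci$ for all large $i$.

Next condition a cycle on reaching $2^k$. In natural scale, its passage from $1$ to $2^k$ is a three-dimensional Bessel process. The total local time of such a process is dominated by a squared two-dimensional Bessel process in the space variable. Hence the value of $\mathcal E$ computed over the cycle until it reaches $2^k$ has conditional mean at most $C(1+\sum_{l<k}V_l)$. For large $k\in\mathcal K'$, this value is therefore at most $C\delta b_k$ with conditional probability at least $\frac12$.

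Let $k(i)$ be the least $k\in\mathcal K'$ with $\delta b_k\ge i$. Let $A_i$ be the event that the $i$th cycle reaches $2^{k(i)}$, and that the value of $\mathcal E$ over the cycle until then is at most $C\delta b_{k(i)}$. These events are independent, $\Prob(A_i)\ge2^{-k(i)-1}$ for large $i$, and
\begin{equation*}
\sum_i2^{-k(i)}\ge\frac12\sum_i\sum_{k\in\mathcal K'}2^{-k}1_{\{\delta b_k\ge i\}}=\frac12\sum_{k\in\mathcal K'}2^{-k}\lfloor\delta b_k\rfloor=\infty .
\end{equation*}
So infinitely many $A_i$ occur. Since $\mathcal E_t$ is nondecreasing and $k(i)\to\infty$, this proves Eq. (\ref{eq19}).

\emph{Step 4: an alternative wins.} Let $F_k$ be the event that, after $H(2^k)$, the process $Y$ reaches $2^{k+3}$ before $2^{k-1}$, and that throughout $[2^k,2^{k+1}]$,
\begin{equation*}
\ell_{H(2^{k+2})}\ge c_12^k,\qquad\ell_{H(2^{k+3})}-\ell_{H(2^{k+2})}\ge c_12^k,\qquad\ell_{H(2^{k+3})}\le c_22^k .
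\end{equation*}
By the strong Markov property and Brownian scaling, $\Prob(F_k\mid\mathcal F_{H(2^k)})$ is a constant that does not depend on $k$. It is positive for small $c_1$ and large $c_2$, because local time is continuous and positive inside a crossed interval.

The elements of $\mathcal K$ differ by at least $3$. The conditional Borel--Cantelli lemma therefore shows that $F_k$ occurs for infinitely many of the indices in Eq. (\ref{eq19}). For such an index, the window $[H(2^{k+2}),H(2^{k+3})]$ has length at least $c_12^k\mu_k$, by Eq. (\ref{eq9}). If $k$ is large, it contains some $t=T_n$. Between $H(2^k)$ and $t$, the process does not enter the support of $\phi$ or of any $\psi_{l,j}$ with $l\ne k$. Hence
\begin{equation}\label{eq20}
\mathcal E_t\le C\delta b_k,\qquad c_1V_k\le I_t(\psi_{k,j})\le c_2V_k,
\end{equation}
and
\begin{equation*}
N_t(g_{\theta_{k,j}})=N_{H(2^k)}(g_{\theta_{k,j}})+N_t(\psi_{k,j}).
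\end{equation*}

Call a retained index $j$ \emph{good} if $N_{H(2^k)}(g_{\theta_{k,j}})\ge-I_{H(2^k)}(g_{\theta_{k,j}})-k$. By Eq. (\ref{eq3}), each $j$ fails to be good with probability at most $e^{-2k}$. By Markov's inequality and the Borel--Cantelli lemma, at least $n_k/8$ indices are good for all large $k$.

The set of good indices is $\mathcal F_{H(2^k)}$-measurable, and the martingales $N(\psi_{k,j})$ vanish until $H(2^k)$. Apply Lemma \ref{lem4} to the good indices, conditionally on $\mathcal F_{H(2^k)}$. The exceptional probabilities are summable. So for all large $k$, some good $j$ has $N_t(\psi_{k,j})\ge cb_k$ whenever Eq. (\ref{eq20}) holds. Lemma \ref{lem2} and Eq. (\ref{eq18}) now give
\begin{equation*}
\Lambda_n(\theta_{k,j})\ge(c-C\delta)b_k-k-1,\qquad\sup_{|\theta|\le1/4}\Lambda_n(\theta)\le C\delta b_k+\zeta+1 .
\end{equation*}
Choose $\delta$ small. Since $b_k/k\to\infty$, the first bound exceeds the second for large $k$. Thus $|\hat\theta_n|>\frac14$ infinitely often, almost surely. In particular, (c) implies (a).
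\hfill$\square$

\section{Conclusion}\label{sec5}
For the reflected diffusions considered here, with bounded Lipschitz drift and high frequency observations, the NLSE is strongly consistent in every identifiable model exactly when the time spent in a ball grows faster than $\log t$ almost surely. On a half-line, the logarithm is replaced by the logarithm of the polynomial degree needed to approximate the model. These are statements about classes of models, and a particular model may behave well when the test fails.

Two questions remain. The proof of Lemma \ref{lem6} uses one-dimensional local times, and we do not know the exact condition for analytic models when $m\ge2$; the reflected Brownian motion in a quadrant is the first case to settle. We have also not studied the limit distribution of the NLSE in the null recurrent range where it is now known to be consistent.

\end{document}
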